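# Beyond Tensor Decompositions: Learning Arbitrary Mixtures of Linear Dynamical Systems in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Bakshi, Liu, Moitra and Yau showed how to learn a mixture of $k$ linear dynamical systems in polynomial time when the Markov parameters of the components are robustly linearly independent. Without an assumption of this kind, known algorithms are exponential in $k$. We give a quasi-polynomial time algorithm that assumes nothing about how the components relate to each other. From trajectories of length $2s+1$, where $s$ is the observability and controllability index, it lists accurate parameters for every component of noticeable weight. For fully observed or balanced systems, it then learns the mixture in total variation and clusters the trajectories whenever the components have small overlap. We also prove a quasi-polynomial statistical query lower bound for a class that our algorithm learns, together with a reduction from sparse parities with noise. The lower bound holds for stable systems and for trajectories far longer than $s$, with every assumption of Bakshi et al. in force except linear independence.

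## 1 Introduction

We study how to learn several linear dynamical systems from a pool of short trajectories. The $i$-th of the $k$ systems obeys

$$
x_{t+1}=A_ix_t+B_iu_t+w_t,\qquad y_t=C_ix_t+D_iu_t+z_t. \tag{1}
$$

We see the inputs $u_t$ and the outputs $y_t$. The states, the noise and the index of the system behind each trajectory are hidden. For $k=1$, one can estimate the Markov parameters $D,CB,CAB,\dots$ and apply the Ho-Kalman algorithm [HK66, OO19, BLMY23a].

For mixtures, Chen and Poor [CP22] gave an algorithm under separation conditions. Bakshi, Liu, Moitra and Yau [BLMY23b] replaced these with *joint non-degeneracy*, which asks that the Markov parameters of the $k$ systems be robustly linearly independent. This is what tensor decomposition needs, but simple populations violate it. It fails for two systems with $D=0$ that differ only in the gain of the actuator, even if their trajectories are easy to tell apart. It also fails whenever there are more subpopulations than entries in the Markov parameter matrix.

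*How hard is it to learn an arbitrary mixture?* Trajectories are Gaussian vectors, so polynomially many samples determine their law. The general algorithms, however, take time exponential in $k$. We show that the answer is quasi-polynomial.

1. We recover the parameters of every component of noticeable weight, within a list of quasi-polynomial size (Theorem 2.4). If the state basis is fixed by a convention, such as $C=I$ or the balanced realization, we output a mixture of linear dynamical systems that is close in total variation (Theorem 2.5). We need no separation, rank condition or lower bound on the mixing weights.

2. Under the same conventions, we cluster almost as well as the Bayes rule whenever the components have small statistical overlap (Theorem 2.6). The clustering theorem of [BLMY23b] requires joint non-degeneracy and $C=I$.

3. No statistical query algorithm achieves the guarantee of Theorem 2.5 in polynomial time (Theorem 2.7). Neither does any other algorithm with an evaluable hypothesis, unless sparse noisy parities are much easier than currently known. So some assumption like joint non-degeneracy is needed for polynomial running time.

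Our algorithm never decomposes a tensor. Moments of logarithmic order confine every column of a Markov parameter matrix to a short list, and do the same for every combination of its rows. A few random row combinations then act as a hash that tells us which columns belong together.

## 2 Formal Setup and Assumptions

A linear dynamical system (LDS) $\mathcal L(A,B,C,D)$ has $n$ states, $p$ inputs and $m$ outputs. As in [BLMY23b], $x_0$ and all $u_t,w_t,z_t$ are independent standard Gaussian vectors. We observe times $0,\dots,\ell-1$.

**Definition 2.1 (Mixture).** A mixture has systems $\mathcal L_1,\dots,\mathcal L_k$ and weights $\pi_1,\dots,\pi_k$. If $P_i$ is the law of a trajectory of $\mathcal L_i$, our samples are independent draws from $P=\sum_i\pi_iP_i$.

We identify laws with their densities and count real arithmetic operations.

### 2.1 Assumptions for Learnability

Let $O_s$ stack $C,CA,\dots,CA^{s-1}$ vertically, and let $Q_s=[B,AB,\dots,A^{s-1}B]$. The Markov parameter matrix is

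$$G=[D,\ CB,\ \dots,\ CA^{\ell-2}B]\in\mathbb R^{m\times p\ell}.$$

**Definition 2.2 (Bounded and regular).** An LDS is *bounded* if $\|B\|,\|C\|,\|D\|\le\kappa$ and $\|A^t\|\le\kappa$ for $0\le t\le\ell$. It is *regular* if $\sigma_n(O_s),\sigma_n(Q_s)\ge1/\kappa$.

For $\ell=O(s)$, the conditions that [BLMY23b] place on individual components imply both properties, after replacing $\kappa$ by a power of itself. Indeed, they require $\|C\|\ge1$ and $\|O_{2s}\|\le\kappa\sigma_n(O_s)$. This gives $\sigma_n(O_s)\ge1/\kappa$ and $\|A^t\|\le\kappa$ for $t\le s$. The bound for $Q_s$ is symmetric.

The Markov parameters determine a regular system only up to a change of state basis. The law of a trajectory depends on that basis, because the process noise is isotropic in it.

**Definition 2.3 (Canonical).** A mixture is *canonical* if we know that one of the following holds.

- All components share a known matrix $C$ with $\sigma_n(C)\ge1/\kappa$.
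- Every component is balanced, meaning $O_s^\top O_s=Q_sQ_s^\top$.

The first case includes the setting of the clustering theorem in [BLMY23b]. The second is the partially observed extension proposed in a footnote there. Every regular system is similar to a balanced one.

### 2.2 Our Results

Let $N=mnp\ell k\kappa/(\epsilon\delta)$, which we may take to exceed a large constant, and let $h=\lceil\log_2k\rceil+3$. All algorithms succeed with probability at least $1-\delta$.

**Theorem 2.4 (Listing the components).** *For any mixture of bounded systems, Algorithm 2 uses $N^{O(h)}$ trajectories and $N^{O(h^2)}$ time. For every $i$ with $\pi_i\ge\epsilon$, its output contains a matrix $\hat G$ with $\|\hat G-G_i\|_F\le\epsilon$.*

For regular systems and $\ell\ge2s+1$, Ho-Kalman turns this into a list containing $(A_i,B_i,C_i,D_i)$ up to similarity, to any inverse polynomial accuracy.

**Theorem 2.5 (Learning the mixture).** *Consider a canonical mixture of bounded, regular systems with $\ell\ge2s+1$. In time $N^{O(h^2)}$, Algorithm 1 outputs a mixture $\hat P$ of LDS's, possibly with more than $k$ components, such that $d_{TV}(P,\hat P)\le\epsilon$. If the mixture is not canonical, the same holds in time $N^{O(h^2+n^2)}$.*

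**Theorem 2.6 (Clustering).** *In the setting of Theorem 2.5, suppose that all $\pi_i\ge\pi_{\min}$ and that*

$$\int\min(P_i,P_j)\le(\epsilon\pi_{\min}/100)^{51}\quad\text{for } i\ne j.$$

*With $N/\pi_{\min}$ in place of $N$ in the running time, we can output exactly $k$ systems and weights. After relabelling, each law is within $\epsilon$ of $P_i$ in total variation and each weight is within $\epsilon$ of $\pi_i$. The resulting posterior on labels is within $\epsilon$ of the true posterior in expected total variation.*

A statistical query (SQ) of tolerance $\tau$ returns the mean of a chosen $[-1,1]$-valued function of a trajectory, up to error $\tau$.

**Theorem 2.7 (Lower bound).** *For infinitely many $H$ and every $3\le\ell\le H$, there is a family of canonical mixtures with $s=1$ and $m,n,p,k,\kappa,1/\pi_{\min}\le H^4$. All components are bounded and regular, have nilpotent $A_i$, and meet the individual conditions of [BLMY23b]. The following hold for learning this family to total variation error $1/H$ with probability $2/3$.*

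1. *Every SQ algorithm needs $H^{(\log H)^{1/2-o(1)}}$ queries or tolerance $H^{-(\log H)^{1/2-o(1)}}$.*
2. *A $\mathrm{poly}(H)$-time learner with an efficiently evaluable output density would distinguish $r$-sparse parities on $d$ bits, with noise rate $1/4$, from random labels in time $d^{\tilde O(\sqrt r)}$. Here $r=\log_2^2d$.*

The best known algorithms for the parity problem take time $d^{\Theta(r)}$ [Val15].

**Trajectory Length and Scope.** Length $2s+1$ is what Ho-Kalman uses for one system, while [BLMY23b] use $6(s+1)$. Their algorithm remains faster when joint non-degeneracy holds. Our upper and lower bounds are both quasi-polynomial, but their exponents do not match. The lower bound uses polynomially large $\kappa$ and overlapping components. We do not know whether the $n^2$ term for non-canonical mixtures can be removed.

## 3 Technical Overview

The last output of a trajectory is $G_i$ times the stacked inputs, plus independent noise. Correlating it with Hermite polynomials of the inputs removes the noise and leaves $\sum_i\pi_i(a^\top G_ib)^j$. This is less than the tensor $\sum_i\pi_i\operatorname{vec}(G_i)^{\otimes j}$, which the method of [BLMY23b] would assemble from $j$ consecutive windows. Still, fixing $b$ gives the moments of the vectors $G_ib$, and fixing $a$ gives those of $G_i^\top a$.

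For $k$ vectors, the moments of order $2h$ reveal a $k$-dimensional space that nearly contains their $h$-th tensor powers. We use this space to guide a random walk, which approaches any chosen vector with inverse quasi-polynomial probability. This gives a list for each column of $G_i$.

There are exponentially many ways to combine the columns. Once the column lists are fixed, however, $O(h)$ random linear measurements distinguish the true columns from all distant list entries. We guess these measurements from the row lists, and one correct guess decodes every column.

For the lower bound, we build systems whose trajectory is essentially one sample from $N(0,2I+V)$, plus faint side information about $V$. That side information is unavoidable, because the systems are observable and controllable. An integral identity lets a perturbation of two coordinates hide among perturbations of one coordinate, up to a small leak. On disjoint pairs of coordinates the leaks multiply. Repeating this along a binary tree hides a perturbation of $r$ coordinates among perturbations of $\tilde O(\sqrt r)$ coordinates, which is enough to plant a parity.

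## 4 Related Work

Rui and Dahleh [RD24] give explicit rates for single-output mixtures, again under a rank condition. General Gaussian mixture algorithms [MV10] apply to trajectories but are exponential in $k$. This includes the recent $(dk)^{O(k)}$ bound of Chen and Kalavasis in dimension $d$, reported in [CQW27, Table 1]. For separated centered Gaussians, Anderson et al. [ABBKS24] obtain time $\mathrm{poly}(d)f(1/\pi_{\min})$ with $f$ triply exponential.

The closest algorithmic work is by Diakonikolas and Kane [DK20]. They use low-rank moment matrices to compute small covers, and then fit weights, for mixed regression with a scalar response. We follow that plan. Lemma 7.2 is a version of their covering theorem. Our proof of it uses the idea of reweighting by random linear forms from Barak, Kelner and Steurer [BKS15]. The passage from vectors to matrices resembles list decoding with side information [Gur03].

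Polynomial-time density estimation is now known for scalar mixed regression with a common noise level [CQW27] and for Gaussian location mixtures [TH26]. Neither covers our problem, where the response is a vector and its noise depends on the component. Theorem 2.7 shows that such results cannot extend to it in the SQ model.

The standard hard Gaussian mixtures [DKS17, BRST21] rely on nonzero means, as [ABBKS24] point out, whereas trajectories are centered. Hiding parities is a familiar source of hardness for discrete product mixtures [FOS08]. Our integral identity is in the spirit of Ásgeirsson's mean value theorem [Ásg37].

## 5 Moment Statistics of Linear Dynamical Systems

Write $y=y_{\ell-1}$ and $u=(u_{\ell-1},\dots,u_0)$. In component $i$, unrolling (1) gives $y=G_iu+\xi$, where $\xi$ is a centered Gaussian independent of $u$. Let $\mathrm{He}_j(u)$ be the Hermite tensor, characterized by $\mathbb E[f(u)\mathrm{He}_j(u)]=\mathbb E[\nabla^jf(u)]$. Define

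$$W_j=\frac1{j!}\,\mathbb E\big[y^{\otimes j}\otimes\mathrm{He}_j(u)\big].$$

**Lemma 5.1 (Row and column moments).** *Contracting the first $j$ modes of $W_j$ with a vector $a$ gives $\sum_i\pi_i(G_i^\top a)^{\otimes j}$. Contracting the last $j$ modes with $b$ gives $\sum_i\pi_i(G_ib)^{\otimes j}$. For any constant $c$, all $W_j$ with $j\le2h$ can be estimated to Frobenius error $N^{-ch}$ from $N^{O(h)}$ trajectories, with failure probability $N^{-2}$.*

*Proof.* Fix $i$ and $\xi$. The $j$-th derivative of $\langle a,G_iu+\xi\rangle^j$ in $u$ is $j!\,(G_i^\top a)^{\otimes j}$. Hence

$$\langle W_j,a^{\otimes j}\otimes b^{\otimes j}\rangle=\sum_i\pi_i(a^\top G_ib)^j.$$

Both identities follow because $W_j$ is symmetric within each group of modes. The estimator has $N^{O(h)}$ entries, and each has second moment $(hN)^{O(h)}=N^{O(h)}$. Chebyshev's inequality finishes the proof. ∎

We use three known facts. In Sections 5–7, "poly" means a polynomial in $m,n,p,\ell,\kappa$.

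**Fact 5.2 (Stable Ho-Kalman [OO19]).** *Let $\mathcal L$ be bounded and regular, with $\ell\ge2s+1$, and let $O_sQ_s=U\Sigma V^\top$ be a rank-$n$ SVD. On exact Markov parameters, Ho-Kalman returns a system $\bar{\mathcal L}$ similar to $\mathcal L$, with $\bar O_s=U\Sigma^{1/2}$ and $\bar Q_s=\Sigma^{1/2}V^\top$. On parameters with error $\eta\le1/\mathrm{poly}$, its output is within $\mathrm{poly}\cdot\sqrt\eta$ of $\bar{\mathcal L}$ after an orthogonal change of basis.*

**Fact 5.3 ([DMR18]).** *The total variation distance between $N(0,I)$ and $N(0,I+E)$ is within absolute constant factors of $\min(1,\|E\|_F)$.*

**Fact 5.4 ([Sra16]).** *Let $\mathrm{BC}(F,F')=\int\sqrt{FF'}$. Then $\sqrt{\log(1/\mathrm{BC})}$ is a metric on nondegenerate centered Gaussians.*

Here $2\log(1/\mathrm{BC})$ is what [Sra16] calls the S-divergence of the two covariances.

## 6 Algorithm

> **Algorithm 1 (Learn a Mixture of LDS's).**
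>
> **Input:** Trajectories and an accuracy $\epsilon$.
>
> **Operation:**
> 1. Run Algorithm 2 with accuracy $N^{-c}$, for a large constant $c$.
> 2. Convert each listed matrix into candidate systems by Lemma 7.3. Discard the ill-conditioned ones as in Section 7.3. Call the remaining laws $F_1,\dots,F_M$.
> 3. Set $\zeta=\epsilon^2/10$. On fresh trajectories, maximize the average log-likelihood of $\sum_j\theta_jF_j$ to within $\zeta$, over probability vectors with all $\theta_j\ge\zeta/M$.
>
> **Output:** $\hat P=\sum_j\theta_jF_j$.

> **Algorithm 2 (List the Markov Parameters).**
>
> **Input:** Trajectories and an accuracy $\epsilon$.
>
> **Operation:** Set $R=\ell\kappa^3$ and $\eta=N^{-4}$.
> 1. Estimate $W_1,\dots,W_{2h}$.
> 2. For each column index $l$, repeat Algorithm 3 on the moments of $G_ie_l$ to obtain a list $\mathcal C_l$.
> 3. Draw $q=O(h)$ independent uniform unit vectors $a_1,\dots,a_q\in\mathbb R^m$. For each $j$, repeat Algorithm 3 on the moments of $G_i^\top a_j$ to obtain a list $\mathcal R_j$.
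> 4. For each $(b_1,\dots,b_q)\in\mathcal R_1\times\dots\times\mathcal R_q$, form the matrix whose $l$-th column minimizes $\max_j|\langle a_j,c\rangle-b_j(l)|$ over $c\in\mathcal C_l$.
>
> **Output:** All matrices formed in step 4.

> **Algorithm 3 (Walk to an Atom).**
>
> **Input:** Estimated moments, through order $2h$, of vectors $\beta_i\in\mathbb R^d$ with weights $\pi_i$; a radius $R$; an accuracy $\eta$.
>
> **Operation:** Start with $c=0$ and $\rho=R$. While $\rho>\eta$:
> 1. Estimate $\sum_i\pi_i(\beta_i-c)^{\otimes2h}$ as a symmetric $d^h\times d^h$ matrix. Let $\Pi$ project onto its top $\min(k,d^h)$ eigenvectors.
> 2. Draw independent $g_1,\dots,g_h\sim N(0,I_d)$ and set
> $$Z_j=\operatorname{tr}\big[\Pi\,(g_1g_1^\top\otimes\dots\otimes g_jg_j^\top\otimes I^{\otimes(h-j)})\big].$$
> Let $S_j$ be the matrix of the quadratic form $g_{j+1}\mapsto Z_{j+1}/Z_j$.
> 3. Choose $j$ uniformly from $\{0,\dots,h-1\}$ and draw $v\sim N(0,S_j)$.
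> 4. Replace $c$ by $c+\rho v/80$, and then $\rho$ by $\rho\sqrt{1-1/640}$.
>
> **Output:** $c$.

Almost surely every $Z_j$ is positive. Each $S_j$ is positive semidefinite, has trace one, and depends only on $\Pi$ and $g_1,\dots,g_j$.

## 7 Analysis

### 7.1 Listing Vectors from Their Moments

**Lemma 7.1 (Finding a correlated direction).** *Let $x$ be a unit vector with $\|(I-\Pi)x^{\otimes h}\|\le\frac12(2d)^{-h/2}$. With probability at least $2^{-O(h)}$, the vector drawn in step 3 satisfies $\langle v,x\rangle\ge1/4$ and $\|v\|^2\le10$.*

*Proof.* Write $g_{j+1}=\gamma_jx+g'_j$ with $g'_j\perp x$. Let $\mathcal E_j$ be the event

$$|\gamma_j|\ge6,\qquad g_j'^\top S_jg'_j\le4,\qquad\|g'_j\|^2\le4d.$$

By independence and Markov's inequality, its probability given $g_1,\dots,g_j$ is at least $\frac12\Pr[|N(0,1)|\ge6]$. So all $h$ events hold with probability at least $2^{-O(h)}$.

On these events $\|g_{j+1}\|^2\le2d\gamma_j^2$. With $g=g_1\otimes\dots\otimes g_h$, we get

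$$\sqrt{Z_h}=\|\Pi g\|\ge|\langle g,x^{\otimes h}\rangle|-\|g\|\,\|(I-\Pi)x^{\otimes h}\|\ge\tfrac12\prod_j|\gamma_j|.$$

Suppose also that $x^\top S_jx\le1/8$ for every $j$. Then

$$Z_{j+1}/Z_j\le2\gamma_j^2/8+8\le\gamma_j^2/2.$$

Since $Z_0\le k$, this gives $Z_h\le k2^{-h}\prod_j\gamma_j^2\le\frac18\prod_j\gamma_j^2$, a contradiction.

So some $j$ has $x^\top S_jx>1/8$, and step 3 picks it with probability $1/h$. Given this choice, $\Pr[\langle v,x\rangle\ge1/4]\ge0.23$, while $\Pr[\|v\|^2>10]\le0.1$. ∎

**Lemma 7.2 (Vector lists).** *Suppose all $\|\beta_i\|\le R$, where $R\ge1$ and $\eta\le1/2$. Suppose the moments have entrywise error at most $\epsilon(\eta/12dR)^{2h}$. Run Algorithm 3 independently $(R/\eta)^{O(h)}$ times. With probability at least $1-\eta/R$, every $\beta_i$ with $\pi_i\ge\epsilon$ is within $\eta$ of some output.*

*Proof.* Fix such a vector $\beta$, and consider a round that starts with $\|\beta-c\|\le\rho$. We show that this inequality survives the round with probability at least $2^{-O(h)}$.

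If $\|\beta-c\|\le\rho/2$, it suffices that $\|v\|^2\le10$. Otherwise let $x=(\beta-c)/\|\beta-c\|$. The true matrix $K$ in step 1 has rank at most $k$, and

$$K\succeq\epsilon(\eta/2)^{2h}\,x^{\otimes h}(x^{\otimes h})^\top.$$

Since $\|c\|\le2R$, its estimate has operator norm error

$$e\le d^h(3R)^{2h}\,\epsilon(\eta/12dR)^{2h}.$$

Weyl's inequality gives $\|(I-\Pi)K(I-\Pi)\|\le2e$. Therefore

$$\|(I-\Pi)x^{\otimes h}\|^2\le2(4d)^{-h}\le\tfrac14(2d)^{-h}.$$

Lemma 7.1 applies. When its conclusion holds,

$$\|\beta-c-\rho v/80\|^2\le\rho^2\Big(1-\frac1{320}+\frac1{640}\Big)=\rho^2\Big(1-\frac1{640}\Big).$$

There are $O(\log(R/\eta))$ rounds, so one run succeeds with probability at least $(R/\eta)^{-O(h)}$. Now repeat, and take a union bound over the $k\le2^h$ vectors. ∎

### 7.2 Recovering the Markov Parameters

*Proof of Theorem 2.4.* We have $\|G_i\|\le R\le N^3$. By Lemmas 5.1 and 7.2, there is an absolute constant $c_1$ such that all lists have size at most $N^{c_1h}$. Except with probability $2N^{-2}$, they contain $\eta$-approximations to every $G_ie_l$ and every $G_i^\top a_j$ with $\pi_i\ge\epsilon$.

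Take $q=\lceil c_1h\rceil+3$. The vectors $a_j$ are independent of the column lists. For a fixed vector $e\ne0$, a uniform unit vector $a$ satisfies $\Pr[|\langle a,e\rangle|\le z\|e\|]\le z\sqrt m$. So for each $c\in\mathcal C_l$ with $\|c-G_ie_l\|>\epsilon/\sqrt{p\ell}$,

$$\Pr\Big[\max_j|\langle a_j,c-G_ie_l\rangle|\le3\eta\Big]\le\big(3\eta\sqrt{mp\ell}/\epsilon\big)^q\le N^{-q}.$$

There are at most $N^{c_1h+1}$ triples $(i,l,c)$. Except with probability $N^{-2}$, none of these events occurs.

Fix $i$ with $\pi_i\ge\epsilon$, and take a tuple in step 4 with $\|b_j-G_i^\top a_j\|\le\eta$ for all $j$. For each column, the $\eta$-approximation to $G_ie_l$ has objective value at most $2\eta$. The minimizer $c$ therefore satisfies $|\langle a_j,c-G_ie_l\rangle|\le3\eta$ for all $j$. Hence $\|c-G_ie_l\|\le\epsilon/\sqrt{p\ell}$, and the matrix is within $\epsilon$ of $G_i$.

Step 4 examines at most $N^{c_1hq}=N^{O(h^2)}$ tuples, which dominates the running time. ∎

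### 7.3 Recovering the Mixing Weights

**Lemma 7.3 (From parameters to laws).** *Let $\hat G$ be within $\eta\le1/\mathrm{poly}$ of the Markov parameters of a bounded, regular component, with $\ell\ge2s+1$. In the canonical case, we can compute a system whose trajectory covariance has error at most $\mathrm{poly}\cdot\sqrt\eta$. In general, we can compute $(\mathrm{poly}/\eta)^{O(n^2)}$ systems, one of which has this property.*

*Proof.* The powers of $A$ are bounded, so a small parameter error changes the covariance by at most poly times as much. An orthogonal change of basis does not change it at all. It therefore suffices to recover the parameters up to an orthogonal change of basis.

If $C$ is known, applying $C^\dagger$ to the Markov parameters gives $B,AB,\dots,A^sB$. Then $A=[AB,\dots,A^sB]\,Q_s^\dagger$. Both pseudoinverses have norm at most $\kappa$, so these formulas are stable.

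Otherwise use Fact 5.2. We have $O_s=\bar O_sY$ and $Q_s=Y^{-1}\bar Q_s$ for some $Y$ with $\|Y\|,\|Y^{-1}\|\le\mathrm{poly}$. If the system is balanced, then $(YY^\top)\Sigma(YY^\top)=\Sigma$. Equivalently, $(\Sigma^{1/2}YY^\top\Sigma^{1/2})^2=\Sigma^2$. Uniqueness of positive square roots gives $YY^\top=I$, so we can return the Ho-Kalman output.

In the general case, we try every $Y$ in a net of mesh $\eta/\mathrm{poly}$. ∎

*Proof of Theorem 2.5.* The stacked outputs are a bounded linear function of the inputs, plus independent noise with covariance between $I$ and $\mathrm{poly}\cdot I$. So each true trajectory covariance has eigenvalues in $[1/\Lambda,\Lambda]$, for a known $\Lambda=\mathrm{poly}$. We discard candidates with an eigenvalue outside $[1/(2\Lambda),2\Lambda]$.

In this range, the KL divergence of two centered Gaussians is at most poly times the squared distance between their covariances. Let $\eta=N^{-c}$. By Theorem 2.4 and Lemma 7.3, each component of weight at least $\eta$ is within KL divergence $\mathrm{poly}\cdot\eta$ of some candidate. Every other component is within divergence poly of any candidate. By joint convexity, for large $c$ some mixture $P^*$ of candidates has

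$$\mathrm{KL}(P\|P^*)\le\mathrm{poly}\cdot k\eta\le\zeta.$$

Let $\bar F$ be the uniform mixture of the candidates. Then $(1-\zeta)P^*+\zeta\bar F$ is feasible in step 3 and has divergence at most $3\zeta$.

For feasible $\theta$, the function $\log(\sum_j\theta_jF_j/\bar F)$ takes values in $[\log\zeta,\log M]$. Its partial derivatives in $\theta$ are at most $M/\zeta$. Apply Hoeffding's inequality on a net of the feasible set. With $(M/\zeta)^{O(1)}\log(2/\delta)$ samples, all empirical means are within $\zeta$ of their expectations.

The output of the concave program in step 3 thus has $\mathrm{KL}(P\|\hat P)\le6\zeta$. Pinsker's inequality gives the accuracy. The running time follows from $M=N^{O(h^2)}$ in the canonical case and $M=N^{O(h^2+n^2)}$ in general. ∎

**Remark.** The proof needs only that the law of a component is a known, stable function of $G_i$. So it also learns arbitrary mixtures of vector-valued regressions $y=G_iu+z$, with standard Gaussian $u,z$ and $\|G_i\|\le\kappa$, in time $N^{O(h^2)}$.

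### 7.4 Bayes Optimal Clustering

*Proof of Theorem 2.6.* Set $\xi=\epsilon\pi_{\min}/100$ and $\lambda=\sqrt{\log(1/\xi)}$. Distances below are in the metric of Fact 5.4. Since $\mathrm{BC}(P_i,P_j)^2\le2\int\min(P_i,P_j)$, distinct components are at least $5\lambda$ apart.

Run Algorithm 1 so that $\|\hat P-P\|_1\le\xi/4$ and every $P_i$ is within $\xi/4$ in $L^1$ of a candidate. For each candidate $F$ and each $v\in\xi\mathbb Z\cap[\pi_{\min}/2,1]$, estimate $\int(vF-\hat P)_+$ to within $\xi/4$ by sampling from $F$. Accept $(F,v)$ if the estimate is at most $\xi$. The candidate close to $P_i$ is accepted with some $v\ge\pi_i-\xi$.

Take any accepted pair, and let $P_i$ be the component nearest to $F$. All other components are at least $2\lambda$ from $F$, so $\mathrm{BC}(F,P_j)\le\xi^4$ for $j\ne i$. Acceptance gives $\int\min(vF,P)\ge v-2\xi$. Therefore

$$\int\min(vF,\pi_iP_i)\ge v-2\xi-k\xi^4\ge v-3\xi. \tag{2}$$

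The right side is at least $\xi$, so $F$ is within $\lambda$ of $P_i$.

Accepted candidates with the same nearest component are thus within $2\lambda$ of each other. Those with different nearest components are at least $3\lambda$ apart. So we can compute the $k$ groups. From each group, output a pair with the largest $v$. It has $v\ge\pi_i-\xi$, and (2) gives

$$\|vF-\pi_iP_i\|_1=v+\pi_i-2\int\min(vF,\pi_iP_i)\le7\xi.$$

This bounds the errors in the weights and the laws. Summing over $i$, the joint density of label and trajectory has $L^1$ error at most $7k\xi\le\epsilon$. That error bounds the expected total variation distance between the posteriors. ∎

By Facts 5.2 and 5.3, taking $\epsilon$ polynomially small also identifies each system up to similarity.

## 8 A Quasi-Polynomial Lower Bound

Let $r$ be a large power of $4$, and set

$$L=\log_2r,\quad d=2^{\sqrt r},\quad H=2^{rL^3},\quad T=rL^3+1,\quad\gamma=H^{-3}.$$

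Note that $T$ is odd and $2^{r^{3/2}}=H^{(\log H)^{1/2-o(1)}}$.

### 8.1 The Systems

Let $V$ be a symmetric $d\times d$ matrix with $\|V\|\le1/2$. The system $\mathcal L_V$ has state $(x^1,\dots,x^\ell)\in(\mathbb R^d)^\ell$, with

$$A(x^1,\dots,x^\ell)=\big(x^2,\dots,x^{\ell-1},\ \sqrt\ell\,(I+V)^{1/2}x^\ell,\ 0\big),$$

$$B=C=\operatorname{diag}(I_d,\gamma I_d,\dots,\gamma I_d),\qquad D=0.$$

Then $A$ is nilpotent, $\|A^t\|^2\le3\ell/2$ and $\|B\|=\|C\|=1$. Take $s=1$ and $\kappa=2\sqrt\ell/\gamma\le H^4$. The system is bounded and regular. It also satisfies $\|O_2\|\le\kappa\sigma_n(O_1)$ and $\|Q_2\|\le\kappa\sigma_n(Q_1)$, as [BLMY23b] require.

Let $P_V$ be its trajectory law. We use the same notation for matrices $V$ of other sizes. Group the observations into $d$ *channels*, one for each coordinate of $\mathbb R^d$. If $V$ is block diagonal, then $P_V$ is a product over the corresponding groups of channels.

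For a finite formal sum $\nu=\sum_ic_i[V_i]$, write $P_\nu=\sum_ic_iP_{V_i}$ and $|\nu|=\sum_i|c_i|$. The sum is *positive* if all $c_i>0$; we allow the empty sum. It has *size* $K$ if it has at most $K$ terms and all $|c_i|\in[1/K,K]$. Products of formal sums are defined by $[V]\otimes[V']=[V\oplus V']$.

For sums of $2\times2$ matrices, write $\nu\equiv0$ if

$$\sum_ic_i(\omega^\top V_i\omega)^t=0\quad\text{for all }\omega\in\mathbb R^2\text{ and }0\le t\le T.$$

**Lemma 8.1 (Matching moments suffices).** *If $\nu\equiv0$ and all its matrices have norm at most $1/2$, then $\|P_\nu\|_1\le5|\nu|/H$.*

*Proof.* Let $P_V^\circ$ be the two-channel law with $\gamma$ replaced by $0$. Given $x_0$, the inputs and the process noise, the outputs under $P_V$ and $P_V^\circ$ are Gaussians with identity covariance. Their means have $2\ell^2$ coordinates. In each coordinate, the difference of the means has second moment at most $3\gamma^2\ell^2$. Hence

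$$\|P_V-P_V^\circ\|_1\le3\gamma\ell^2\le3/H.$$

Under $P_V^\circ$, let $Y=y^1_{\ell-1}-u^1_{\ell-2}$. Unrolling the recursion gives

$$Y=\sqrt\ell(I+V)^{1/2}x_0^\ell+\sum_{j=1}^{\ell-1}w^j_{\ell-1-j}+z^1_{\ell-1}.$$

So $Y/\sqrt{2\ell}\sim N(0,I+V/2)$. It is independent of the inputs and the other outputs, whose joint law does not depend on $V$.

Let $f_E$ be the density of $N(0,I+E)$ relative to $N(0,I)$. Its Hermite generating function is $\exp(\omega^\top E\omega/2)$, so its part of degree $2t$ depends linearly on the polynomial $(\omega^\top E\omega)^t$. The parts with $t\le T$ therefore cancel in $\sum_ic_if_{V_i/2}$. By homogeneity, the rest of $f_{V/2}$ has $L^2$ norm at most

$$2^{-T}\|f_V\|_2=2^{-T}\det(I-V^2)^{-1/4}\le2/H.$$

Adding the two errors proves the lemma. ∎

### 8.2 Hiding Two Channels Behind One

For $x\in(-1,1)$, let

$$V(x)=\begin{pmatrix}1-x^2&x\sqrt{1-x^2}\\x\sqrt{1-x^2}&x^2-1\end{pmatrix}.$$

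Then $\|V(x)\|\le1$ and $V(0)=\operatorname{diag}(1,-1)$. The next identity gives a positive measure on these matrices under which all mixed monomials vanish.

**Lemma 8.2 (An integral identity).** *For every integer $t\ge1$ and every $\omega\in\mathbb R^2$,*

$$\int_{-1}^1\big(\omega^\top V(x)\omega\big)^t\frac{dx}{1-x^2}=\big(\omega_1^{2t}+(-\omega_2^2)^t\big)\int_{-1}^1(1-x^2)^t\frac{dx}{1-x^2}.$$

*Proof.* By homogeneity, symmetry and continuity, assume $\omega=(\cos\theta,\sin\theta)$ with $0<\theta<\pi/2$. Put $x=\cos\phi$ and $\psi=\phi+\theta$. Then

$$q:=\omega^\top V(x)\omega=\sin(\psi-\theta)\sin(\psi+\theta)=\sin^2\psi-\sin^2\theta.$$

The left side is the integral of $q^t/|\sin(\psi-\theta)|$ over a period of length $\pi$. Pairing $\psi$ with $-\psi$, it equals

$$\int_0^{\pi/2}q^t\,\frac{|\sin(\psi+\theta)|+|\sin(\psi-\theta)|}{|q|}\,d\psi.$$

For $\psi>\theta$, the numerator is $2\sin\psi\cos\theta$. Substitute $z=\cos\psi/\cos\theta$, so that $q=\omega_1^2(1-z^2)$.

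For $\psi<\theta$, the numerator is $2\cos\psi\sin\theta$. Substitute $z=\sin\psi/\sin\theta$, so that $q=-\omega_2^2(1-z^2)$.

In both cases the measure becomes $2\,dz/(1-z^2)$ on $(0,1)$. ∎

**Lemma 8.3 (Merging).** *For any $a,b\in\mathbb R$, there are sums $\mu,\sigma$ of size $T^{O(1)}$ such that*

$$[\operatorname{diag}(a,b)]+\mu-\sigma\equiv0.$$

*Here $\mu$ is positive, and each matrix in $\sigma$ is diagonal with at most one nonzero entry. All matrices have norm at most $T^2\max(|a|,|b|)$.*

*Proof.* If $ab=0$, take $\mu$ empty and $\sigma=[\operatorname{diag}(a,b)]$.

Next suppose $ab<0$. Let $x_i,\varpi_i$ be the nodes and weights of $T$-point Gauss-Legendre quadrature. They are symmetric about zero, and zero is a node. Both $\varpi_i$ and $1-x_i^2$ are $\Omega(T^{-2})$ [Sze75]. Put $\lambda_i=\varpi_i/(1-x_i^2)$.

For $1\le t\le T$, the even part of each integrand in Lemma 8.2 is a polynomial of degree at most $2t-2$. So the quadrature is exact, and

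$$\sum_i\lambda_i\Big([V(x_i)]-[\operatorname{diag}(1-x_i^2,0)]-[\operatorname{diag}(0,x_i^2-1)]+[0]\Big)\equiv0.$$

The term $[0]$ takes care of $t=0$. Divide by the coefficient of $[V(0)]$. Then multiply each matrix on both sides by $\operatorname{diag}(\sqrt{|a|},\sqrt{|b|})$, and negate it if $a<0$. This proves the claim, with all norms at most $\max(|a|,|b|)$.

Finally suppose $ab>0$. Let $b_0,\dots,b_T$ be the Chebyshev extreme points of the interval between $0$ and $-T^2b$. Lagrange interpolation gives

$$[\operatorname{diag}(a,b)]-\sum_ic_i[\operatorname{diag}(a,b_i)]\equiv0.$$

The sum $\sum_i|c_i|$ is the degree-$T$ Chebyshev polynomial evaluated at $1+2/T^2$, which lies in $[1,\cosh2]$. By the barycentric formula, any two $|c_i|$ are within a factor $O(T^2)$.

The terms with $c_i<0$ go into $\mu$. For each term with $c_i>0$, add $c_i$ times the relation already obtained for $(a,b_i)$, which cancels that term. ∎

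### 8.3 Hiding Many Channels Behind a Few

**Lemma 8.4 (Amplification).** *Let $0\le e\le L$. Let $V$ be diagonal, with at most $2^e$ nonzero entries and $\|V\|\le T^{-2e}/2$. Then there are sums $\mu,\sigma$ of size $T^{O(2^e)}$, with $\mu$ positive, such that*

$$\|P_V+P_\mu-P_\sigma\|_1\le T^{O(2^e)}H^{-\sqrt r}.$$

*All their matrices have norm at most $1/2$ and are supported on the coordinates where $V$ is nonzero. Each matrix in $\sigma$ has at most $2e\sqrt r+1$ nonzero rows.*

*Proof.* We use induction on $e$. For $e=0$, take $\sigma=[V]$.

For $e\ge1$, split the nonzero coordinates into at most $2^{e-1}$ blocks $V_i$, all of them pairs except perhaps one singleton. Apply Lemma 8.3 to each pair. For the singleton, take $\mu_i$ empty and $\sigma_i=[V_i]$. Write $\nu_i=[V_i]+\mu_i-\sigma_i$. By Lemma 8.1, $\|P_{\nu_i}\|_1\le T^{O(1)}/H$. Now expand

$$\bigotimes_i\big([V_i]+\mu_i\big)=\sum_F\ \bigotimes_{i\in F}\nu_i\otimes\bigotimes_{i\notin F}\sigma_i,$$

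where $F$ ranges over the sets of blocks. The left side is $[V]$ plus a positive sum.

Trajectory laws factor over blocks, and $L^1$ norms of product measures multiply. Dropping all terms with $|F|\ge\sqrt r$ therefore costs at most $T^{O(2^e)}H^{-\sqrt r}$.

The remaining right side has size $T^{O(2^e)}$. Each of its terms has the form $c[V'\oplus V'']$, where $V'$ occupies at most $2\sqrt r$ coordinates. The matrix $V''$ is diagonal, has at most $2^{e-1}$ nonzero entries, and has norm at most $T^{-2(e-1)}/2$.

Move each term with $c<0$ to the left, where it is positive. For each term with $c>0$, let $\mu'',\sigma''$ be the sums given by induction for $V''$. Add $c[V']\otimes\mu''$ to both sides. On the right, replace $c[V']\otimes([V'']+\mu'')$ by $c[V']\otimes\sigma''$, at the cost of $c$ times the inductive error.

The left side is still $[V]$ plus a positive sum, and every matrix on the right has the claimed number of nonzero rows. This level multiplies the size and error bounds by $T^{c'2^e}$, for an absolute constant $c'$. The exponents form a geometric series, which completes the induction. ∎

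### 8.4 Planting a Parity

*Proof of Theorem 2.7.* Set $\beta=T^{-2L}/2=2^{-O(L^2)}$. Let $p_0,p_\beta$ be the one-channel laws for $V=0$ and $V=\beta$. For each $r$-element set $S\subseteq[d]$, consider the signed measure

$$\Delta_S=\bigotimes_{l\in S}(p_\beta-p_0)\otimes\bigotimes_{l\notin S}p_0=\sum_{U\subseteq S}(-1)^{|S\setminus U|}P_{\beta\operatorname{diag}(\mathbf 1_U)}.$$

**The mixtures.** Apply Lemma 8.4 with $e=L$ to each negative term. We obtain sums $\mu_S,\sigma_S$ of size $T^{O(r)}$, with $\mu_S$ positive, such that

$$\big\|\tfrac12\Delta_S-P_{\mu_S}+P_{\sigma_S}\big\|_1\le T^{O(r)}H^{-\sqrt r}.$$

Every matrix in $\sigma_S$ has at most $J=2L\sqrt r+1$ nonzero rows. We carry out this construction for $S=[r]$, and transfer it to the other sets by the order-preserving relabelling.

Define a sum $\mu_*$ that does not depend on $S$ as follows. Start with $[0]$. For each term $c[V]$ of $\sigma_{[r]}$, add every order-preserving placement of the nonzero rows and columns of $V$ in $[d]$, with coefficient $2|c|$.

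Then $\mu_*-\sigma_S+\mu_S$ is positive after matching terms are combined. This sum and $\mu_*$ both have size $d^JT^{O(r)}=2^{O(rL)}=H^{o(1)}$. Let $\mathcal M_S$ and $\mathcal M_*$ be the mixtures obtained by normalizing them. These form our family, and they have $k,1/\pi_{\min}\le H$.

**A product form.** Let $f=p_\beta/p_0-1$. The proof of Lemma 8.1 and Fact 5.3 give $\|p_\beta-p_0\|_1=\Theta(\beta)$, because $\beta\gg1/H$. By Fact 5.3 again, the two covariances have relative Frobenius distance $O(\beta)$.

Thus $\log(p_\beta/p_0)$ is a quadratic polynomial with $L^2$ norm $O(\beta)$ under either law. The tail bound for Gaussian quadratic polynomials shows that $|f|>1/2$ has probability $e^{-\Omega(1/\beta)}$ under either law. Let $\varphi$ be $f\mathbf 1_{|f|\le1/2}$ minus its mean under $p_0$. Then

$$|\varphi|\le1,\qquad\mathbb E_{p_0}\varphi=0,\qquad\|p_0\varphi-(p_\beta-p_0)\|_1\le e^{-\Omega(1/\beta)}.$$

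Write $X_l$ for the data in channel $l$. Put $\varphi_S=\prod_{l\in S}\varphi(X_l)$ and $Z=|\mu_*|$, and define

$$\mathcal D_S=\mathcal M_*+\frac1{2Z}P_0\,\varphi_S.$$

This is a probability distribution, since $\mathcal M_*\ge P_0/Z$. For large $r$, the bounds above give

$$\|\mathcal M_S-\mathcal D_S\|_1\le2^{-r^{3/2}},\qquad\|\mathcal D_S-\mathcal M_*\|_1=\frac{\Theta(\beta)^r}{2Z}\ge2^{-O(rL^2)}\ge\frac{10}H. \tag{3}$$

**Statistical queries.** Let $\tau=2^{-r^{3/2}/8}$. The functions $\varphi_S$ are orthogonal in $L^2(P_0)$ and have norm at most one. Fix a query. By Bessel's inequality, its means under $\mathcal D_S$ and $\mathcal M_*$ differ by more than $\tau/2$ for at most $\tau^{-2}$ sets $S$. For every other $S$, its mean under $\mathcal M_*$ is a valid answer for $\mathcal M_S$, by (3).

Answer all queries according to $\mathcal M_*$. There are $\binom dr\ge2^{r^{3/2}/2}=\tau^{-4}$ sets. So after $\tau^{-1}$ queries, the transcript is valid for all but a $\tau$ fraction of them.

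A successful learner outputs a hypothesis within $1/H$ of $\mathcal M_*$ with probability at least $2/3$. By (3), that hypothesis is inaccurate for every $\mathcal M_S$. Hence, for some $S$, the learner succeeds with probability at most $1/3+\tau$. This proves part 1.

**Sparse parities.** We are given uniform vectors $a\in\{\pm1\}^d$. The labels are either random, or equal to $\prod_{l\in S}a_l$ flipped with probability $1/4$. Keep the examples labelled $+1$. Relative to the uniform distribution, their density is $1$ in the first case and $1+\frac12\prod_{l\in S}a_l$ in the second.

With probability $1-1/Z$, draw a trajectory from the normalized mixture $\mu_*-[0]$. Otherwise take a fresh retained example $a$, and draw each channel independently from $p_0(1+a_l\varphi)$. Averaging over $a$, the result has law $\mathcal M_*$ for random labels and $\mathcal D_S$ for parity labels.

By (3), the joint law of $\mathrm{poly}(H)$ samples from $\mathcal D_S$ is $o(1)$-close to that of samples from $\mathcal M_S$. Run the learner to obtain $\hat P$. Then estimate

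$$d_{TV}(\hat P,\mathcal M_*)=\mathbb E_{\mathcal M_*}\big(1-\hat P/\mathcal M_*\big)_+$$

to within $1/(2H)$ by sampling. By (3), this distinguishes the two cases with constant advantage, which repetition amplifies. The construction and the test take time $\mathrm{poly}(H)=d^{O(\sqrt r\log^3r)}$. This proves part 2. ∎
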